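# A randomized predictor–corrector algorithm for semidefinite programming with $\tilde O(n^2m^{\omega-1}+n^4)$ expected operations per halving of the duality gap

Claude

*Autonomous unpublished manuscript*

Liu, Liu and Yang proved that a Mehrotra-type predictor–corrector algorithm for semidefinite programming, started at a feasible point of the negative infinity neighbourhood, stops after $O(n\log(\mathrm{Tr}(X^0S^0)/\varepsilon))$ iterations. We replace its corrector by a randomized one. Under the same assumptions, the new algorithm stays in the same neighbourhood and stops after at most $\lceil\log_2(\mathrm{Tr}(X^0S^0)/\varepsilon)\rceil$ iterations. For $m$ constraints on matrices of order $n$, an iteration takes $O(n^2m^{\omega-1}\log n+n^4\log^3n)$ expected operations, where $\omega\in(2,3]$ is any valid exponent of matrix multiplication. We use exact real arithmetic and charge $O(n^3)$ for an eigenvalue decomposition of order $n$. When $m=\Theta(n^2)$, the total cost is $m^\omega$ up to logarithmic factors, without the additive term $m^{9/4}$ of earlier bounds. With $\omega=9/4$, the exponent improves on the recent bounds of Song and Zhang for dense problems with $m=n^b$, $14/9<b<2$.

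**Keywords:** semidefinite programming; interior-point methods; predictor–corrector algorithm; randomized algorithm; polynomial complexity

*AMS Subject Classification:* 65K05; 68W20; 90C22; 90C51

## 1. Introduction

Interior-point methods (IPMs) are the standard tool for solving semidefinite programming (SDP) problems to high accuracy. For a problem with $m$ constraints on matrices of order $n$, most of the work in an iteration goes into forming and factorizing an $m\times m$ Schur complement matrix. Mehrotra's predictor–corrector method [13] uses each factorization twice, and Gondzio's multiple correctors [3] use it several times.

Salahi *et al.* [19] proved polynomial bounds for safeguarded versions of Mehrotra's method for linear programming (LP). Koulaei and Terlaky [9] carried these algorithms over to SDP with the Nesterov–Todd (NT) direction [17]. Liu, Liu and Yang [12] found a gap in that analysis and changed the predictor step size. Their main result [12, Theorem 3.10] is a bound of $O(nL)$ iterations in the negative infinity neighbourhood, where throughout this paper
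$$L:=\lceil\log_2(\mathrm{Tr}(X^0S^0)/\varepsilon)\rceil .$$
In the wide neighbourhood of Ai and Zhang [1], the bound $O(\sqrt nL)$ was obtained by Li and Terlaky [10], and for second-order and Mehrotra-type correctors in [11,18]. With a new barrier, Song and Zhang [21] reached $\tilde O(\sqrt m)$ iterations for $m\le n$. Here $\tilde O$ hides logarithmic factors.

A second line of work lowers the cost of the iterations. Let $\omega$ be an exponent of matrix multiplication, and ignore logarithms and arbitrarily small powers of $n$. Jiang *et al.* [5] obtained the running time $\sqrt n(mn^2+m^\omega+n^\omega)$. Huang *et al.* [4] obtained $m^\omega+m^{9/4}$ for $m=\Theta(n^2)$. The best bounds known to us for dense problems are those of Song and Zhang [22]. They use the recently announced value $\omega=9/4$, and for $n^{3/2}\le m\le n^2$ their running time is
$$\min\{n^{1/2}m^{9/4},\ mn^{5/2}\}.\tag{1}$$

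In this paper, we keep the assumptions, the neighbourhood and the NT scaling of [12], and we change the corrector. The resulting randomized algorithm halves the duality gap in every iteration, so it needs at most $L$ iterations. In the real-number model of Section 2, its expected total cost is
$$\tilde O\big((n^2m^{\omega-1}+n^4)L\big).\tag{2}$$
For $m\ge n$, the first term is the cost of one ordinary iteration carried out by square matrix products. For $m\ge n^{2/(\omega-1)}$ this term dominates, and the total cost implied by [12] is reduced by a factor of $n$, up to logarithms. For $m=\Theta(n^2)$, the bound is $\tilde O(m^\omega L)$ for every valid $\omega>2$.

With $\omega=9/4$ and $m=n^b$, the exponent in (2) is smaller than that in (1) for $14/9<b<2$. At $b=8/5$, for example, it is $4$ instead of $4.1$. The two exponents agree at $b=2$, and we obtain no improvement over [22] for $b\le14/9$.

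The closest earlier work is that of Jiang, Kyng and Zöcklein [6], who solve LP in matrix multiplication time. Our algorithm shares their plan: one matrix inversion per constant-factor reduction of the gap, followed by a randomized mirror method on an $\ell_1$-type ball of radius $O(n)$. Their inner method makes $\tilde O(n^2)$ coordinate updates and uses the separability of the orthant. The benefit of central-path scaling for first-order conic methods was also studied by Xiong and Freund [27].

Our inner iteration is a stochastic extragradient method [7,14,15] with $\tilde O(n)$ steps. With exact projections these steps would cost $\tilde O(mn^3)$, which is worse than (1). The new ingredient is an operator that depends on the constraints only through two residuals, and that also penalizes those residuals. We estimate the residuals from $\tilde O(n)$ samples, and the penalty absorbs the entire sampling error in the spectral norm. Sampling errors proportional to a residual are familiar from the randomized Kaczmarz method [23], and a different residual is sampled in [22]. We also use sketched least squares [20] and randomly signed Hadamard matrices [2].

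Section 2 states the problem and the algorithm. Section 3 analyses the random sketch, the sampling and the corrector, and then proves the complexity bound. Section 4 gives conclusions, and Appendix 1 collects the standard inequalities that we use.

We write $\mathcal S^n$ for the real symmetric matrices of order $n\ge2$, with $\langle G,H\rangle=\mathrm{Tr}(GH)$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$, and $\|\cdot\|_2$ is the Euclidean norm of a vector. We identify $\mathcal S^n$ isometrically with $\mathbb R^N$, $N=n(n+1)/2$, in the usual way. Linear maps on $\mathcal S^n$ are then matrices, and their adjoints are transposes. A pair $w=(Y,Z)\in\mathcal S^n\times\mathcal S^n$ is identified with the block diagonal matrix $\mathrm{diag}(Y,Z)$.

## 2. SDP problem and preliminary discussions

Let $C,A_1,\dots,A_m\in\mathcal S^n$ and $b\in\mathbb R^m$, with the $A_i$ linearly independent. The primal and dual problems are
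$$\text{(P)}\quad\min\ \langle C,X\rangle\quad\text{s.t. }\langle A_i,X\rangle=b_i,\ i=1,\dots,m,\quad X\succeq0,$$
$$\text{(D)}\quad\max\ b^{\rm T}y\quad\text{s.t. }\sum_{i=1}^my_iA_i+S=C,\quad S\succeq0 .$$
Let $\mathcal F^0$ be the set of feasible $(X,y,S)$ with $X,S\succ0$, and put $\mu=\langle X,S\rangle/n$. As in [12], we fix a constant $\gamma\in(0,\frac12)$ and work in
$$\mathcal N_\infty^-(\gamma):=\{(X,y,S)\in\mathcal F^0:\lambda_{\min}(XS)\ge\gamma\mu\}.$$
Constants in $O(\cdot)$ may depend on $\gamma$ and $\omega$.

We count exact real operations. A scalar square root, a scalar exponential, a Gaussian sample and a uniform random index each have unit cost. An eigenvalue decomposition of order $n$, which is also used to compute the NT scaling, costs $O(n^3)$. Let $\mathcal T(m,n)$ bound the cost of each of the following tasks:

- $m$ products of matrices of order $n$;
- one matrix product whose three dimensions are $m,m,N$ in some order;
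- computing the Cholesky factor of an $m\times m$ matrix and the inverse of that factor.

Forming and factorizing the Schur complement matrix then costs $O(\mathcal T(m,n))$. If matrices of order $n$ can be multiplied in $O(n^\omega)$ operations, $2<\omega\le3$, then block multiplication and block recursion give
$$\mathcal T(m,n)=O(mn^\omega+n^2m^{\omega-1}).\tag{3}$$

**Scaling and predictor.** Let $(X,y,S)\in\mathcal N_\infty^-(\gamma)$, and let $P\succ0$ be the NT scaling matrix, so that $PXP=P^{-1}SP^{-1}$. Put
$$V:=\mu^{-1/2}PXP,\qquad\hat A_i:=P^{-1}A_iP^{-1},\qquad\mathcal L:=\mathrm{span}\{\hat A_1,\dots,\hat A_m\}.$$
Since $V^2$ is similar to $XS/\mu$, we have
$$\|V\|_{\rm F}^2=n,\qquad V\succeq\sqrt\gamma\,I.\tag{4}$$
The Cholesky factor of the Schur complement matrix $(\langle\hat A_i,\hat A_j\rangle)$ yields a matrix $U\in\mathbb R^{N\times m}$ whose columns are an orthonormal basis of $\mathcal L$.

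Suppose that $\hat X\in V+\mathcal L^\perp$ and $\hat S=V-\sum_i\triangle y_i\hat A_i\in V+\mathcal L$. Then
$$X^+=\sqrt\mu\,P^{-1}\hat XP^{-1},\qquad y^+=y+\sqrt\mu\,\triangle y,\qquad S^+=\sqrt\mu\,P\hat SP\tag{5}$$
satisfy the linear constraints of (P) and (D), and $X^+S^+$ is similar to $\mu\hat X\hat S$.

The affine scaling direction is $\triangle S^{\rm a}=-UU^{\rm T}V$, $\triangle X^{\rm a}=-V-\triangle S^{\rm a}$. Let $\alpha_{\rm a}$ be the largest $\alpha\le1$ with $V+\alpha\triangle X^{\rm a}\succeq0$ and $V+\alpha\triangle S^{\rm a}\succeq0$. We use Mehrotra's centring parameter, clipped to an interval:
$$\sigma:=\min\big\{\tfrac14,\ \max\{\tfrac18,(1-\alpha_{\rm a})^3\}\big\}.\tag{6}$$

**Parameters.** The corrector uses the following values, which we have not tried to optimize:
$$\theta=\frac1{25},\qquad c=\frac{\sqrt\gamma}{50},\qquad R=\frac nc,\qquad\eta=\frac{c^2}{3R},\qquad J=\Big\lceil\frac{240\,n\ln(2n+1)}{c^4}\Big\rceil,$$
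$$h=\lceil16n\ln(20n^2)\rceil,\qquad s=19600\,n\,(1+2\lceil\ln2n\rceil).$$

**The sketch.** The squared norms of the $N$ rows of $U$ are at most $1$, and their sum is $m$. Split $\{1,\dots,N\}$ greedily into groups $I_1,\dots,I_p$, on each of which these squared norms sum to at most $n$. Every group but the last has a sum above $n-1\ge n/2$, so $p\le2m/n+1$.

Let $q=ph$. The random matrix $\Phi\in\mathbb R^{q\times N}$ has $h$ rows for each group. A row belonging to $I_a$ has independent $N(0,1/h)$ entries in the columns of $I_a$ and zeros elsewhere, and the rows are independent. Thus $q=O((m+n)\log n)$, and $\Phi$ has $hN$ non-zero entries. If $\Phi U$ has rank $m$, we define
$$B:=U\big((\Phi U)^{\rm T}\Phi U\big)^{-1}(\Phi U)^{\rm T},\qquad D:=I_N-B\Phi .\tag{7}$$
The matrix $D$ is never formed.

**The corrector operator.** Put $V_0=(1-\theta)V$. To a pair $w=(Y,Z)\succeq0$ we attach the residuals
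$$r_{\rm p}(w):=B^{\rm T}(Y-V_0)\in\mathbb R^q,\qquad r_{\rm d}(w):=D(Z-V_0)\in\mathbb R^N,$$
and we write $r(w)=(r_{\rm p}(w),r_{\rm d}(w))$. Define
$$X(w):=Y-\Phi^{\rm T}r_{\rm p}(w)+D^{\rm T}r_{\rm d}(w),\qquad S(w):=Z+Br_{\rm p}(w)-r_{\rm d}(w),$$
$$F(w):=\big(S(w)-\sigma(Y+cI)^{-1},\ X(w)-Y\big).\tag{8}$$
Equivalently, $F(w)=F_0(w)+G_{\rm p}r_{\rm p}(w)+G_{\rm d}r_{\rm d}(w)$, where
$$F_0(w):=(Z-\sigma(Y+cI)^{-1},\,0),\qquad G_{\rm p}u:=(Bu,\,-\Phi^{\rm T}u),\qquad G_{\rm d}u:=(-u,\,D^{\rm T}u).$$

**Sampling.** Take the $\pm1$ Walsh–Hadamard matrix whose order is the power of two in $[q,2q)$. Keep its first $q$ columns and multiply them by independent uniform signs. The rows $f_j\in\mathbb R^q$ of the result are the *primal probes*. The *dual probes* $g_j\in\mathbb R^N$ are constructed in the same way.

To estimate $F(w)$, draw $s$ primal probes $f^{(i)}$ and $s$ dual probes $g^{(i)}$, uniformly and independently, and set
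$$\tilde r_{\rm p}=\frac1s\sum_{i=1}^s\langle f^{(i)},r_{\rm p}(w)\rangle f^{(i)},\qquad\tilde r_{\rm d}=\frac1s\sum_{i=1}^s\langle g^{(i)},r_{\rm d}(w)\rangle g^{(i)},$$
$$\tilde F(w):=F_0(w)+G_{\rm p}\tilde r_{\rm p}+G_{\rm d}\tilde r_{\rm d}.\tag{9}$$
Every evaluation of $\tilde F$ uses new draws. Finally, for a pair $\Theta$ let
$$\Psi(\Theta):=R\ln(1+\mathrm{Tr}\,e^{\Theta}),\qquad\text{so that}\qquad\nabla\Psi(\Theta)=\frac{R\,e^\Theta}{1+\mathrm{Tr}\,e^\Theta}\succ0 .$$

**Algorithm 1** (Predictor–corrector algorithm with a sampled corrector). *The input is* $\gamma\in(0,\frac12)$, *a point* $(X,y,S)=(X^0,y^0,S^0)\in\mathcal N_\infty^-(\gamma)$ *and an accuracy* $\varepsilon\in(0,\mathrm{Tr}(X^0S^0))$.

**while** $\langle X,S\rangle>\varepsilon$ **do:**

1. Compute $P$, $V$ and $U$.
2. (*Predictor step*) Compute $\alpha_{\rm a}$, and choose $\sigma$ by (6).
3. (*Corrector step*) Draw $\Phi$ and the probes. If $\Phi U$ has rank below $m$, restart this step. Otherwise form $B$, set $\Theta_0=0$, and for $t=0,\dots,J-1$ compute
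$$v_t=\nabla\Psi(\Theta_t),\qquad w_t=\nabla\Psi\big(\Theta_t-\eta\tilde F(v_t)\big),\qquad\Theta_{t+1}=\Theta_t-\eta\tilde F(w_t).\tag{10}$$
With $\bar w=\frac1J\sum_tw_t$, put $\hat X=X(\bar w)+\theta V$ and $\hat S=S(\bar w)+\theta V$.
4. (*Safeguard*) Test whether
$$\hat X\succ0,\qquad\hat S\succeq\sigma\hat X^{-1},\qquad\langle\hat X,\hat S\rangle\le2\sigma n.\tag{11}$$
If not, return to Step 3. Otherwise replace $(X,y,S)$ by the point (5).

**end while**

We call one execution of Step 3 a *trial*.

*Remark 1* The analysis uses the predictor only through $\sigma\in[\frac18,\frac14]$. The choice of $F$ is explained by the next lemma. The term $\|r(w)\|_2^2$ in (13) will pay for the sampling error.

**Lemma 2.1** *Suppose that $\Phi U$ has rank $m$, and let $w=(Y,Z)\succeq0$. Then $X(w)\in V_0+\mathcal L^\perp$ and $S(w)\in V_0+\mathcal L$. The function $\mathrm{gap}(w):=\langle X(w),S(w)\rangle$ is affine, and for every $\tau\in\mathbb R$,*
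$$\langle X(w)+\tau V,\ S(w)+\tau V\rangle=(1-\theta+\tau)\Big(\frac{\mathrm{gap}(w)}{1-\theta}+\tau n\Big).\tag{12}$$
*Moreover,*
$$\langle F(w),w\rangle\ge\mathrm{gap}(w)+\|r(w)\|_2^2-\sigma n.\tag{13}$$

*Proof* By (7), the range of $B$ is $\mathcal L$ and $B\Phi U=U$. Hence
$$B\Phi B=B,\qquad DB=0,\qquad B\Phi D=0,\qquad D^2=D,$$
and the range of $D^{\rm T}$ lies in $\mathcal L^\perp$. Omitting the argument of the residuals, we have
$$X(w)-V_0=D^{\rm T}(Y-V_0+r_{\rm d})\in\mathcal L^\perp,\qquad S(w)-V_0=B\big(\Phi(Z-V_0)+r_{\rm p}\big)\in\mathcal L .$$
These two matrices are orthogonal, so
$$\mathrm{gap}(w)=(1-\theta)\langle V,X(w)+S(w)\rangle-(1-\theta)^2n.$$
This is affine in $w$. Expanding the left-hand side of (12) and substituting for $\langle V,X(w)+S(w)\rangle$ proves (12).

Next,
$$\langle X(w)-Y,S(w)-Z\rangle=-\langle r_{\rm p},\Phi Br_{\rm p}\rangle+\langle r_{\rm p},\Phi r_{\rm d}\rangle+\langle r_{\rm d},DBr_{\rm p}\rangle-\langle r_{\rm d},Dr_{\rm d}\rangle .$$
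Since $r_{\rm p}$ is in the range of $B^{\rm T}$ and $r_{\rm d}$ is in the range of $D$, the four terms equal $-\|r_{\rm p}\|_2^2$, $0$, $0$ and $-\|r_{\rm d}\|_2^2$. Therefore
$$\langle S(w),Y\rangle+\langle X(w)-Y,Z\rangle=\mathrm{gap}(w)+\|r(w)\|_2^2 .$$
Together with $\mathrm{Tr}(Y(Y+cI)^{-1})\le n$, this gives (13). ∎

## 3. Complexity analysis of the algorithm

We first show that the sketch and the probes are well behaved with constant probability. We then bound the sampling error and prove that a trial passes the safeguard with probability at least $1/6$. The operation count comes last. Until Section 3.4, the current iterate in $\mathcal N_\infty^-(\gamma)$ is fixed.

### 3.1 *Sketching procedure*

**Lemma 3.1** *With probability at least $9/10$, the matrix $\Phi U$ has rank $m$, and for all vectors $u$ of the appropriate dimension,*
$$\|Bu\|_{\rm F}\le\sqrt2\,\|u\|_2,\qquad\|G_{\rm p}u\|\le4\|u\|_2,\qquad\|G_{\rm d}u\|\le7\|u\|_2.\tag{14}$$

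*Proof* Let $U_a$ consist of the rows of $U$ indexed by $I_a$, and let $K_a=U_a^{\rm T}U_a$. Then $\sum_aK_a=I$ and $\mathrm{Tr}\,K_a\le n$. The matrix $(\Phi U)^{\rm T}\Phi U$ is a sum of $q$ independent matrices $M_i=z_iz_i^{\rm T}$, where $z_i\sim N(0,K_a/h)$ if row $i$ belongs to $I_a$.

For $z\sim N(0,K)$ we have $\mathbb E\|z\|_2^2zz^{\rm T}=(\mathrm{Tr}\,K)K+2K^2$. Thus
$$\sum_i\mathbb EM_i=I,\qquad\sum_i\mathbb EM_i^2=\frac1h\sum_a\big((\mathrm{Tr}\,K_a)K_a+2K_a^2\big)\preceq\frac{2n}hI .$$
By Lemma A.2, $(\Phi U)^{\rm T}\Phi U\succeq\frac12I$ except with probability at most $me^{-h/(16n)}\le1/20$. This gives the rank condition and the bound on $B$.

Now fix a unit vector $x\in\mathbb R^n$. Since $\|xx^{\rm T}\|_{\rm F}=1$, the variable $h\|\Phi(xx^{\rm T})\|_2^2$ is a convex combination of $\chi^2$ variables with $h$ degrees of freedom. By convexity of the exponential,
$$\mathbb E\exp\big(\tfrac h4\|\Phi(xx^{\rm T})\|_2^2\big)\le2^{h/2}.$$
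Hence $\|\Phi(xx^{\rm T})\|_2>2$ has probability at most $2^{h/2}e^{-h}\le e^{-h/2}$. Except with probability at most $9^ne^{-h/2}\le1/20$, we therefore have $\|\Phi(xx^{\rm T})\|_2\le2$ for all $x$ in the net of Lemma A.1.

Since $x^{\rm T}(\Phi^{\rm T}u)x=\langle u,\Phi(xx^{\rm T})\rangle$, that lemma gives $\|\Phi^{\rm T}u\|\le4\|u\|_2$ for all $u$. Consequently $\|D^{\rm T}u\|\le(1+4\sqrt2)\|u\|_2\le7\|u\|_2$. The spectral norm of a pair is the larger of the norms of its blocks, so (14) follows. ∎

**Lemma 3.2** *Suppose that (14) holds. For all $v,w\succeq0$,*
$$\|r(w)-r(v)\|_2\le7\|w-v\|_*,\qquad\|F(w)-F(v)\|\le c^{-2}\|w-v\|_* .$$

*Proof* Write $w-v=(\triangle Y,\triangle Z)$. By (14) and the duality of the spectral and nuclear norms,
$$\|B^{\rm T}\triangle Y\|_2\le\sqrt2\|\triangle Y\|_*,\qquad\|D\triangle Z\|_2\le7\|\triangle Z\|_* .$$
This proves the first inequality. On the positive semidefinite cone, $Y\mapsto(Y+cI)^{-1}$ has Lipschitz constant $c^{-2}$ in the spectral norm. Hence
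$$\|F(w)-F(v)\|\le(\sigma c^{-2}+4\sqrt2)\|\triangle Y\|_*+50\|\triangle Z\|_* .$$
The second inequality follows because $\sigma\le\frac14$ and $c^{-2}\ge5000$. ∎

### 3.2 *Sampled operator*

**Lemma 3.3** *Fix $\Phi$ satisfying (14). With probability at least $19/20$, all probes satisfy*
$$\|G_{\rm p}f_j\|\le70\sqrt n,\qquad\|G_{\rm d}g_j\|\le70\sqrt n.\tag{15}$$

*Proof* Each single probe is a vector of independent uniform signs. Let $G'$ be one of the two blocks of $G_{\rm p}$ or $G_{\rm d}$, and let $x\in\mathbb R^n$ be a unit vector. By (14), the linear functional $u\mapsto x^{\rm T}(G'u)x$ has Euclidean norm at most $7$. By Hoeffding's inequality, its absolute value at a given probe exceeds $35\sqrt n$ with probability at most $2e^{-25n/2}$.

We have $p\le2n$ and $h\le40n^2$, so the number of probes is less than $2(q+N)\le162n^3\le2e^{4n}$. Take a union bound over the probes, the two blocks and the net of Lemma A.1. The failure probability is at most $8e^{4n}9^ne^{-25n/2}\le1/20$. Lemma A.1 now gives (15). ∎

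Call the sketch and the probes *good* if $\Phi U$ has rank $m$ and (14) and (15) hold. By Lemmas 3.1 and 3.3, this happens with probability at least $17/20$. In the next two lemmas we fix a good sketch and good probes, and expectations refer to the draws in (9).

**Lemma 3.4** *For every $w\succeq0$,*
$$\mathbb E\tilde F(w)=F(w),\qquad\mathbb E\|\tilde F(w)-F(w)\|^2\le\|r(w)\|_2^2 .$$

*Proof* The columns of a Hadamard matrix are orthogonal. Hence a uniformly drawn probe $f$ of either kind satisfies $\mathbb Eff^{\rm T}=I$. This gives unbiasedness, and also $\mathbb E\langle f,u\rangle^2=\|u\|_2^2$.

The matrix $\tilde F(w)-F_0(w)$, of order $2n$, is the sum of the $2s$ independent matrices
$$s^{-1}\langle f^{(i)},r_{\rm p}\rangle G_{\rm p}f^{(i)},\qquad s^{-1}\langle g^{(i)},r_{\rm d}\rangle G_{\rm d}g^{(i)} .$$
By (15), their expected squared norms add up to at most $4900\,n\|r(w)\|_2^2/s$. Lemma A.3 and the choice of $s$ finish the proof. ∎

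Lemma 3.4 holds for every $w$, so it also applies to points that depend on the sketch, the probes and earlier draws.

### 3.3 *Technical results*

For the points generated by (10), define
$$\bar F:=\frac1J\sum_{t=0}^{J-1}F(w_t),\qquad\delta:=\max\{0,-\lambda_{\min}(\bar F)\},\qquad\Gamma:=\mathrm{gap}(\bar w)+R\delta .$$
These quantities appear only in the analysis. The following argument adapts the analysis of stochastic mirror-prox [7], with the noise cancelled by (13).

**Lemma 3.5** *For a good sketch and good probes, $\mathbb E\Gamma\le\frac65\sigma n$.*

*Proof* Put
$$\Theta_t'=\Theta_t-\eta\tilde F(v_t),\qquad\xi_t=\tilde F(w_t)-F(w_t),\qquad d_t=\|w_t-v_t\|_*,\qquad\rho_t=\|r(w_t)\|_2 .$$
Let $\mathcal D$ be the Bregman divergence of $\Psi$, as in Lemma A.4. Since $w_t=\nabla\Psi(\Theta_t')$, that lemma gives
$$\begin{aligned}\Psi(\Theta_{t+1})-\Psi(\Theta_t)&=\langle w_t,\Theta_{t+1}-\Theta_t\rangle+\mathcal D(\Theta_{t+1},\Theta_t')-\mathcal D(\Theta_t,\Theta_t')\\&\le-\eta\langle\tilde F(w_t),w_t\rangle+\frac{R\eta^2}2\|\tilde F(w_t)-\tilde F(v_t)\|^2-\frac{d_t^2}{2R}.\end{aligned}$$
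By Lemma 3.2, $\|r(v_t)\|_2^2\le2\rho_t^2+98d_t^2$. Lemmas 3.2 and 3.4 therefore yield
$$\mathbb E\|\tilde F(w_t)-\tilde F(v_t)\|^2\le3\,\mathbb E\big[c^{-4}d_t^2+\rho_t^2+\|r(v_t)\|_2^2\big]\le\mathbb E\big[6c^{-4}d_t^2+9\rho_t^2\big].$$
We have $3R\eta^2c^{-4}=1/(3R)<1/(2R)$, so the terms in $d_t^2$ can be dropped. Also, $\xi_t$ has mean zero conditionally on all draws made before the evaluation of $\tilde F(w_t)$. Hence
$$\mathbb E\Psi(\Theta_{t+1})-\mathbb E\Psi(\Theta_t)\le-\eta\,\mathbb E\langle F(w_t),w_t\rangle+\tfrac92R\eta^2\,\mathbb E\rho_t^2.\tag{16}$$

To control the accumulated noise, let $\Xi_t=\eta\sum_{i<t}\xi_i$. Then $\mathbb E\langle\nabla\Psi(\Xi_t),\xi_t\rangle=0$, and Lemmas A.4 and 3.4 give
$$\mathbb E\Psi(\Xi_{t+1})-\mathbb E\Psi(\Xi_t)\le\tfrac12R\eta^2\,\mathbb E\rho_t^2.\tag{17}$$
Add (16) and (17), and apply (13). Since $5R\eta=5c^2/3\le1$, the terms in $\rho_t^2$ have a non-positive sum. Summing over $t$ and using that $\mathrm{gap}$ is affine, we obtain
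$$\mathbb E[\Psi(\Theta_J)+\Psi(\Xi_J)]\le2R\ln(2n+1)-\eta J\big(\mathbb E\,\mathrm{gap}(\bar w)-\sigma n\big).$$

On the other hand, $\Theta_J+\Xi_J=-\eta J\bar F$ and $\Psi(\Theta)\ge R\max\{0,\lambda_{\max}(\Theta)\}$ for all $\Theta$. Thus $\Psi(\Theta_J)+\Psi(\Xi_J)\ge\eta JR\delta$. It follows that
$$\mathbb E\Gamma\le\sigma n+\frac{2R\ln(2n+1)}{\eta J}=\sigma n+\frac{6n^2\ln(2n+1)}{c^4J}\le\sigma n+\frac n{40}\le\frac65\sigma n .\qquad∎$$

**Lemma 3.6** *Suppose that $\Phi U$ has rank $m$. Then $\Gamma\ge0$. If $\Gamma\le\frac32\sigma n$, then (11) holds.*

*Proof* Write $w_t=(Y_t,Z_t)$ and $\bar w=(\bar Y,\bar Z)$. The maps $X(\cdot)$ and $S(\cdot)$ are affine, and the matrix inverse is operator convex. The two blocks of $\bar F\succeq-\delta I$ therefore give
$$X(\bar w)\succeq\bar Y-\delta I,\qquad S(\bar w)\succeq\frac\sigma J\sum_t(Y_t+cI)^{-1}-\delta I\succeq\sigma(\bar Y+cI)^{-1}-\delta I.\tag{18}$$
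Let $\tau=\delta/\sqrt\gamma$. By (4) and (18), both $X(\bar w)+\tau V$ and $S(\bar w)+\tau V$ are positive semidefinite. Their inner product is non-negative, so (12) gives $\mathrm{gap}(\bar w)\ge-\tau n$. Since $R=50n/\sqrt\gamma$, we obtain $\Gamma\ge R\delta/2\ge0$.

Now let $\Gamma\le\frac32\sigma n$. Then $\delta\le3\sigma c\le c$ and $\mathrm{gap}(\bar w)\le\frac32\sigma n$. By (4), $\theta V\succeq2cI$, so (18) yields
$$\hat X\succeq\bar Y+cI\succ0,\qquad\hat S\succeq\sigma(\bar Y+cI)^{-1}\succeq\sigma\hat X^{-1}.$$
Finally, (12) with $\tau=\theta$, together with $\sigma\ge\frac18$, gives
$$\langle\hat X,\hat S\rangle=\frac{\mathrm{gap}(\bar w)}{1-\theta}+\theta n\le\Big(\frac{25}{16}+\frac8{25}\Big)\sigma n<2\sigma n.\qquad∎$$

**Theorem 3.7** *Let $(X,y,S)\in\mathcal N_\infty^-(\gamma)$. A trial passes the test (11) with probability at least $1/6$. Whenever it passes, the point (5) satisfies*
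$$(X^+,y^+,S^+)\in\mathcal N_\infty^-(\tfrac12)\subset\mathcal N_\infty^-(\gamma),\qquad\langle X^+,S^+\rangle\le\tfrac12\langle X,S\rangle .$$

*Proof* Fix a good sketch and good probes. Since $\Gamma\ge0$, Lemma 3.5 and Markov's inequality show that $\Gamma\le\frac32\sigma n$ with probability at least $1/5$. By Lemma 3.6, a trial therefore passes with probability at least $\frac{17}{20}\cdot\frac15>\frac16$.

Consider any trial that passes, whether or not its sketch is good. By Lemma 2.1, $\hat X\in V+\mathcal L^\perp$ and $\hat S\in V+\mathcal L$. Together with (11), this shows that the point (5) lies in $\mathcal F^0$. Moreover, with $\mu^+=\langle X^+,S^+\rangle/n$, we have $\lambda_{\min}(X^+S^+)\ge\sigma\mu$ and $\mu^+\le2\sigma\mu\le\mu/2$. ∎

### 3.4 *Polynomial complexity*

**Lemma 3.8** *Steps 1 and 2, one trial and Step 4 together take $O(\mathcal T(m,n)\log n+n^4\log^3n)$ operations.*

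*Proof* Step 1 scales the $A_i$, forms and factorizes the Schur complement matrix, and multiplies by the inverse factor to obtain $U$. This costs $O(\mathcal T(m,n)+n^3)$. Steps 2 and 4 cost $O(mn^2+n^3)=O(n^4)$, since $\triangle y$ is found from the available factorization.

If $m\ge n$, then $q=O(m\log n)$. Split the rows of $\Phi$ into $O(\log n)$ blocks of at most $m$ rows. Then (7) requires one Cholesky factorization and $O(\log n)$ products with dimensions at most $m,m,N$. The factorization also detects rank deficiency. If $m<n$, then $q=O(n\log n)$, and ordinary multiplication forms $B$ in $O(n^4\log n)$ operations.

Next we tabulate the vectors $Bf_j$ and $B^{\rm T}g_j$ for all probes. Fast Walsh–Hadamard transforms of the rows and of the columns of $B$ do this in $O(Nq\log n)=O(n^4\log^2n)$ operations.

To evaluate $\tilde F(w)$, first compute $\Phi(Z-V_0)$ in $O(hN)$ operations. Each sampled coefficient is then obtained in $O(N+q)$ operations from
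$$\langle f_j,r_{\rm p}\rangle=\langle Bf_j,Y-V_0\rangle,\qquad\langle g_j,r_{\rm d}\rangle=\langle g_j,Z-V_0\rangle-\langle B^{\rm T}g_j,\Phi(Z-V_0)\rangle .$$
Each of $\tilde r_{\rm p}$, $\tilde r_{\rm d}$, $B\tilde r_{\rm p}$ and $B^{\rm T}\tilde r_{\rm d}$ is a combination of $s$ probes or $s$ tabulated vectors. Two products with $\Phi^{\rm T}$ then give $\Phi^{\rm T}\tilde r_{\rm p}$ and $D^{\rm T}\tilde r_{\rm d}=\tilde r_{\rm d}-\Phi^{\rm T}B^{\rm T}\tilde r_{\rm d}$. Evaluating $F_0$ and $\nabla\Psi$ costs $O(n^3)$. One step of (10) thus costs
$$O\big(s(N+q)+hN+n^3\big)=O(n^3\log^2n),$$
and there are $J=O(n\log n)$ steps. The exact evaluation of $X(\bar w)$ and $S(\bar w)$ costs $O(Nq)=O(n^4\log n)$. ∎

We can now state the main result.

**Theorem 3.9** *Let the $A_i$ be linearly independent, let $\gamma\in(0,\frac12)$ be fixed, and let $(X^0,y^0,S^0)\in\mathcal N_\infty^-(\gamma)$ and $0<\varepsilon<\mathrm{Tr}(X^0S^0)$. With probability one, Algorithm 1 stops after at most*
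$$L=\lceil\log_2(\mathrm{Tr}(X^0S^0)/\varepsilon)\rceil$$
*iterations at a feasible point with $\mathrm{Tr}(XS)\le\varepsilon$. All iterates lie in $\mathcal N_\infty^-(\gamma)$. In the real-number model of Section 2, the expected total number of operations is $O((\mathcal T(m,n)\log n+n^4\log^3n)L)$. In particular, for every valid exponent $\omega\in(2,3]$, it is*
$$O\big((n^2m^{\omega-1}\log n+n^4\log^3n)L\big).$$

*Proof* By Theorem 3.7 and induction, every iterate lies in $\mathcal N_\infty^-(\gamma)$, and every iteration at least halves the gap. Trials use independent random numbers. Conditionally on the current iterate, their expected number in an iteration is therefore at most $6$. Lemma 3.8 gives the first operation bound.

For the second bound, use (3). We have $mn^\omega\le n^2m^{\omega-1}$ if $m\ge n$, and $mn^\omega\le n^4$ otherwise. ∎

The bounds of [4,5,22] require bounds on the size of a solution instead of a starting point. A big-$M$ construction of the usual kind [8] gives a statement of that form.

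**Corollary 3.10** *Let the $A_i$ be linearly independent. Suppose that (P) and (D) have feasible solutions $X^*$ and $(y^*,S^*)$ with $\langle X^*,S^*\rangle=0$, and that a number $\zeta>0$ bounding $\|C\|_{\rm F}$, $\|X^*\|_{\rm F}$ and $\|S^*\|_{\rm F}$ is known. Put $\kappa=8\sqrt n\,\zeta$, and let $\varepsilon\in(0,1)$. In the same model, with*
$$O\big((n^2m^{\omega-1}\log n+n^4\log^3n)\log(n/\varepsilon)\big)$$
*expected operations, one can find $X,S\succ0$ and $y$ such that $\mathrm{Tr}(XS)\le\varepsilon\kappa^2$ and*
$$|b_i-\langle A_i,X\rangle|\le\varepsilon|b_i-\kappa\,\mathrm{Tr}A_i|\quad(i=1,\dots,m),\qquad\Big\|\sum_iy_iA_i+S-C\Big\|_{\rm F}\le\varepsilon\|\kappa I-C\|_{\rm F}.$$

*Proof* Let $\beta_i=b_i-\kappa\,\mathrm{Tr}A_i$. Consider the SDP of order $n+2$ with objective matrix $\mathrm{diag}(C,\kappa^2,0)$ and the linearly independent constraints
$$\langle\mathrm{diag}(A_i,\beta_i,0),X'\rangle=b_i\quad(i=1,\dots,m),\qquad\langle\mathrm{diag}(\kappa I-C,0,1),X'\rangle=\langle\kappa I-C,\kappa I\rangle+\kappa^2 .$$
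The matrices $\mathrm{diag}(\kappa I,1,\kappa^2)$ and $\mathrm{diag}(\kappa I,\kappa^2,1)$, with multipliers $(0,\dots,0,-1)$, form a feasible pair whose product is $\kappa^2I$. Start Algorithm 1 there with $\gamma=\frac14$. After $O(\log(n/\varepsilon))$ iterations it returns a strictly feasible pair with $\langle X',S'\rangle\le\varepsilon\kappa^2/2$.

Put
$$a_1=\kappa^2+\langle\kappa I-C,\kappa I-X^*\rangle,\qquad a_2=\kappa^2-\langle C-S^*,X^*-\kappa I\rangle .$$
Then $a_1\ge\kappa^2$ and $a_2\ge\kappa^2-2\zeta(\zeta+\kappa\sqrt n)\ge\kappa^2/2$. Hence $X''=\mathrm{diag}(X^*,0,a_1)$ and $S''=\mathrm{diag}(S^*,a_2,0)$, with multipliers $(y^*,0)$, are feasible and complementary. Let $\tau_1=X'_{n+1,n+1}$ and $\tau_2=S'_{n+2,n+2}$. From $\langle X'-X'',S'-S''\rangle=0$ we get
$$\langle X',S'\rangle=\langle X',S''\rangle+\langle X'',S'\rangle\ge\tfrac12\kappa^2(\tau_1+\tau_2),$$
so $0<\tau_1,\tau_2\le\varepsilon$.

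Let $X$ and $S$ be the leading blocks of order $n$, and let $y$ consist of the first $m$ multipliers. The primal residuals are $\tau_1\beta_i$, and the dual residual is $\tau_2(\kappa I-C)$. Since $S'$ is block diagonal, $\langle X,S\rangle\le\langle X',S'\rangle$. ∎

## 4. Conclusions

Under the assumptions of [12], a randomized corrector reduces the iteration bound in the negative infinity neighbourhood from $O(nL)$ to $L$. In the real-number model, an iteration costs, in expectation, $O(\log n)$ times the work of forming and factorizing the Schur complement matrix, plus $O(n^4\log^3n)$ operations. For $m=\Theta(n^2)$, this is matrix multiplication time up to logarithms, for every valid exponent $\omega>2$.

The result concerns a modified algorithm, and it gives no better bound for the algorithm of [12] itself. The constants are large, and we have not studied rounding errors or practical performance. The term $n^4$ comes from $\tilde O(n^2)$ inner products of length $N$ and $\tilde O(n)$ dense matrix operations of order $n$. It remains open whether this term can be lowered enough to improve on [22] when $m$ is close to $n$.

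## Appendix 1

The four facts below are standard. The first is [26, Lemmas 5.2 and 5.4], applied to a $\frac14$-net.

**Lemma A.1** *There is a set of at most $9^n$ unit vectors in $\mathbb R^n$ such that every $M\in\mathcal S^n$ satisfies $\|M\|\le2\max_x|x^{\rm T}Mx|$, the maximum being taken over this set.*

**Lemma A.2** *Let $M_i\succeq0$ be finitely many independent random matrices of order $m$ with $\sum_i\mathbb EM_i=I$ and $\sum_i\mathbb EM_i^2\preceq\nu I$. Then*
$$\Pr\Big\{\lambda_{\min}\Big(\sum_iM_i\Big)\le\tfrac12\Big\}\le me^{-1/(8\nu)}.$$

*Proof* For $a>0$, the matrix Laplace transform bound [24, Theorem 3.6] shows that the probability is at most
$$e^{a/2}\,\mathrm{Tr}\exp\Big(\sum_i\ln\mathbb Ee^{-aM_i}\Big).$$
Since $M_i\succeq0$, we have $\ln\mathbb Ee^{-aM_i}\preceq\mathbb Ee^{-aM_i}-I\preceq-a\,\mathbb EM_i+\frac{a^2}2\mathbb EM_i^2$. The probability is thus at most $m\exp(-a/2+a^2\nu/2)$. Take $a=1/(2\nu)$. ∎

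**Lemma A.3** *Finitely many independent symmetric random matrices $M_i$ of order $k$ satisfy*
$$\mathbb E\Big\|\sum_i(M_i-\mathbb EM_i)\Big\|^2\le4(1+2\lceil\ln k\rceil)\sum_i\mathbb E\|M_i\|^2 .$$

*Proof* By symmetrization, the left-hand side is at most $4\,\mathbb E\|\sum_i\epsilon_iM_i\|^2$, where the $\epsilon_i$ are independent uniform signs. For fixed $M_i$, the matrix Khintchine inequality [25, Theorem 4.1] states that
$$\mathbb E\Big\|\sum_i\epsilon_iM_i\Big\|^2\le(1+2\lceil\ln k\rceil)\Big\|\sum_iM_i^2\Big\| .$$
Now use $\|\sum_iM_i^2\|\le\sum_i\|M_i\|^2$ and take expectations. ∎

**Lemma A.4** *The divergence $\mathcal D(\Theta',\Theta):=\Psi(\Theta')-\Psi(\Theta)-\langle\nabla\Psi(\Theta),\Theta'-\Theta\rangle$ satisfies*
$$\frac1{2R}\|\nabla\Psi(\Theta')-\nabla\Psi(\Theta)\|_*^2\le\mathcal D(\Theta',\Theta)\le\frac R2\|\Theta'-\Theta\|^2 .$$

*Proof* The function $\ln\mathrm{Tr}\exp(\cdot)$ is convex, and its second derivative in a direction $H$ is at most $\|H\|^2$ [16]. Applying this to $\mathrm{diag}(\Theta,0)$ shows that $\Psi$ is convex and gives the upper bound.

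For the lower bound, let $E=\nabla\Psi(\Theta')-\nabla\Psi(\Theta)$. For every pair $H$,
$$0\le\mathcal D(\Theta'+H,\Theta)\le\mathcal D(\Theta',\Theta)+\langle E,H\rangle+\frac R2\|H\|^2 .$$
The minimum over $H$ of the last two terms is $-\|E\|_*^2/(2R)$. ∎
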